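# The Price of a Hazard-Blind Lower Level: A Sharp Safety Exponent for Waypoint Hierarchies under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to solve long constrained tasks in Reinforcement Learning (RL) is to train a goal reaching agent that ignores costs and to leave safety to a planner that chooses its waypoints. We determine how much safety this design gives up. Our setting is navigation without walls, with a bounded symmetric action set, additive Gaussian noise, and hazards that are unions of balls of a fixed radius. The lower level is memoryless and sees only its displacement from the waypoint, which changes only on arrival. We identify a geometric constant $\theta\le1$ of the action set with two properties. For every such lower level, there are tasks of length $L$ on which an unrestricted policy has vanishing expected cost, while every planner incurs expected cost at least $L^{1-\theta-o(1)}$. Conversely, for each $q<\theta$, one lower level lets a planner match any policy of expected duration $T$ and expected cost $K$ with duration $O(T)$ and cost $O(T^{1-q}K^q)$. For box or compass actions in dimension $d$ with isotropic noise, $\theta=2/(1+\sqrt d)$. For a round action set, $\theta=1$ exactly when the noise covariance has condition number at most $2$.

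## 1 Introduction

Autonomous agents often have to travel far while keeping their total exposure to danger small. Examples include (a) a delivery robot on a long path between two lanes of traffic, (b) a drone in a narrow air corridor, and (c) a boat in a channel between shoals. In each case the intended route is safe. The risk comes from rare disturbances, and it accumulates with distance.

Lu, Sinha, and Varakantham (2024) proposed CoSHRL for long tasks with a constraint on the expected cost or on its Conditional Value at Risk (CVaR). Its lower level is trained for reward alone. Its upper level enforces the constraint by searching over waypoints, so a new threshold requires no retraining. Their theory compares the output of the search with the best waypoint path. They also argue that the lower level can absorb process noise, since it eventually reaches each waypoint. This leaves a question that no improvement of the search can settle:

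- Under process noise, how much more cost does the *best* waypoint policy incur than the best policy?

We answer this question up to an arbitrarily small error in the exponent, in the model stated below. The gap can be polynomial in the horizon. After a disturbance, a safe policy moves away from the nearby hazard, whereas a hazard-blind lower level must use one recovery rule for all hazards. The loss is measured by how far a certain star-shaped set is from being convex.

**Contributions:** For Gaussian dynamics and memoryless, displacement-based skills that run until arrival, we give: (1) a *lower bound* on cost that holds for every skill and every planner, including adaptive planners that know the model; (2) a *matching construction* that works for all hazard layouts in our model; (3) for box actions, a proof that the *reward maximizing skill is already optimal* in the exponent, and that a constant exponent needs a library of $e^{\Omega(d)}$ skills; and (4) for round actions with strongly anisotropic noise, a proof that straight-line steering *can be improved*, by a factor tending to $1.449\ldots$ in the exponent and by no more.

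**Related Work:** *Hierarchical RL* with a search at the upper level includes SORB (Eysenbach, Salakhutdinov, and Levine 2019) and CoSHRL, which is the closest work to ours. Gorbov, Latyshev, and Panov (2026) give a recent safe hierarchical method. It is well known that a hierarchy can exclude optimal behavior and that interrupting a skill can help (Sutton, Precup, and Singh 1999; Dietterich 2000). Liu and Jing (2026) study this effect, including its dependence on transition noise. Nachum et al. (2019) bound the additive loss in discounted return caused by a goal representation. We are not aware of earlier work that determines the loss in rare-event cost over all planners and all skills.

*Planner-tracker designs* such as FaSTrack (Herbert et al. 2017) and funnel libraries (Majumdar and Tedrake 2017) compute an error set offline and then plan with enough clearance; see Matni, Ames, and Doyle (2024). Our construction follows this idea. What is new is the comparison with every unrestricted policy, together with the matching lower bound.

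*Our tools* include exponential changes of measure, which are standard for exit problems (Freidlin and Wentzell 2012; Dupuis and Kushner 1989), and drift inequalities (Meyn and Tweedie 2009). The star-shaped set is, up to scale, the *flower* of a convex body. Milman, Milman, and Rotem (2018) characterize the bodies whose flower is convex.

### Problem Formulation

The state space is $\mathbb R^d$ with $d\ge2$, and $|\cdot|$ is the Euclidean norm. The action set $A\subset\mathbb R^d$ is compact, spans $\mathbb R^d$, and satisfies $A=-A$. It may be finite. The dynamics are
$$s^{t+1}=s^t+a^t+\xi^t,\qquad a^t\in A,$$
with independent standard Gaussian noise $\xi^t$. A nonsingular noise covariance $\Sigma$ reduces to this case by applying $\Sigma^{-1/2}$ to states and actions. Distances are then measured in the new coordinates.

Fix an arrival tolerance $\rho>0$. A *task* consists of a start $s_O$, a goal $s_G$ with $|s_O-s_G|>\rho$, and a hazard $H$. The hazard is a nonempty union of open balls of radius $\rho$, and has no point within $\rho$ of $s_G$. Larger balls and half-spaces are such unions. There are no impenetrable walls and no cap on episode length.

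A policy $\pi$ may be randomized and history dependent. It must stop at an almost surely finite time $\tau$ with $|s^\tau-s_G|\le\rho$. Each step has reward $-1$, and each step in $H$ has cost $1$. We write
$$T^\pi=\mathbb E\tau,\qquad \mathbf V_c^\pi=\#\{t<\tau:s^t\in H\},\qquad V_c^\pi=\mathbb E\mathbf V_c^\pi .$$
The constrained problem is
$$\min_\pi T^\pi\quad\text{s.t.}\quad CVaR_\alpha(\mathbf V_c^\pi)\le K.\tag{1}$$
We use only the following property of CVaR, which holds because costs are nonnegative:
$$V_c^\pi\le CVaR_\alpha(\mathbf V_c^\pi)\le V_c^\pi/\alpha.\tag{2}$$

## 2 Approach

We first describe the two levels of the hierarchy and then state the bounds.

**Lower Level Agent:** A *skill* $f$ is a measurable, possibly randomized, map from the displacement $z=s-w$ to an action, where $w$ is the current waypoint. A *library* is a finite set of skills, fixed before the task is given. The problem of reaching $w$ quickly depends only on $z$, so a reward maximizing agent needs no other input. Our bounds also cover skills designed for any other objective.

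**Upper Level Agent:** Fix a range $\eta>\rho$. A *waypoint policy* runs in segments. At the start of a segment, it chooses a skill from the library and a waypoint $w$ within $\eta$ of the current state. The skill then runs until $|s-w|\le\rho$. The policy stops at the end of a segment whose waypoint is $s_G$. Its cost is therefore a sum of segment costs, as in CoSHRL. Its choices may depend on the task and on the entire history.

A *plan* is a waypoint policy that uses one skill and a list of waypoints fixed in advance, which is the kind of policy that CoSHRL produces. Our lower bounds hold for all waypoint policies, and our upper bounds use only plans.

**Theoretical Results:**

*Background:* Define the norm $\|p\|=\max_{a\in A}p\cdot a$. Put $h(p)=|p|^2/(2\|p\|)$ and $h(0)=0$. Since
$$\min_{a\in A}\mathbb E\,e^{p\cdot(a+\xi)}=e^{-\|p\|+|p|^2/2},$$
an agent can keep $e^{p\cdot s}$ from growing in expectation exactly when $p$ lies in the flower
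$$F=\{p:h(p)\le1\}=\bigcup_{a\in A}\{p:|p-a|\le|a|\}.$$
Our constant is
$$\theta(A)=\max\{\theta:\theta\operatorname{conv}F\subseteq F\}=\Big(\max_{r\in\operatorname{conv}F}h(r)\Big)^{-1}.\tag{3}$$
It equals $1$ exactly when $F$ is convex. It is unchanged when $A$ is rescaled, so it is the same at every positive noise level.

**Definition 1 (Safety exponent).** A library *attains* $q\in(0,1)$ if there is a constant $C$ with the following property. For every task and every policy $\pi$ with $T^\pi<\infty$, some waypoint policy $\pi'$ satisfies
$$T^{\pi'}\le CT^\pi,\qquad V_c^{\pi'}\le C\,(T^\pi)^{1-q}(V_c^\pi)^q .$$
The *safety exponent* of the library is the supremum of the attained values, or $0$ if there are none.

Attaining $q$ means that a cost of $\varepsilon$ per step becomes $O(\varepsilon^q)$ per step of the original policy.

**Theorem 1.** *Fix any single skill $f$ and any $q$ with $\theta(A)<q<1$. For all large $L$ there is a task with $|s_O-s_G|=L$, whose hazard is the complement of a slab, such that:*

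1. *some policy has $T^\pi=O(L)$ and $V_c^\pi\to0$ as $L\to\infty$;*
2. *every waypoint policy $\pi'$ using $f$ has $V_c^{\pi'}\ge L^{1-q}$.*

By (2), for any fixed $\alpha\in(0,1]$ and $K>0$, problem (1) is feasible on these tasks when $L$ is large. Yet every waypoint policy has CVaR at least $L^{1-q}$, however much time it takes.

**Theorem 2.** *For every $0<q<\theta(A)$, some deterministic skill attains $q$ using plans. Hence the supremum of the safety exponent over single skills is exactly $\theta(A)$.*

In particular, if (1) has a feasible policy of expected duration $T$, then some plan has expected duration $O(T)$ and CVaR $O(T^{1-q}K^q/\alpha)$.

The full proofs are in the Appendix. To see the idea of Theorem 1, take $A=[-1,1]^2$ and $p_\pm=(1+\sqrt2,\pm1)\in F$. A policy tailored to either corridor $\{|p_\pm\cdot s|\le R\}$ has cost about $e^{-R}$ per step. A skill that is safe in both corridors must also keep the midpoint $r=(1+\sqrt2,0)$ under control. But no policy pushes the probability of an excursion $r\cdot z>R$ below about $e^{-R/h(r)}$, and $1/h(r)=0.828\ldots$

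The proof of Theorem 2 has three steps: (1) every policy pays for approaching the hazard, at a rate given by the norm whose dual ball is $\operatorname{conv}F$; (2) one skill confines its displacement at nearly $\theta(A)$ times this rate; (3) a suitable sample path of the given policy can therefore serve as the plan.

## 3 Examples

We now evaluate the exponent for standard action sets. The results are analytic, and their proofs are in the Appendix.

**Box and Compass Actions:** Box actions bound each coordinate separately. Compass actions move a fixed distance along one axis, like the moves in the ViZDoom experiment of Lu et al.

**Theorem 3.** *Let $b>0$.*

1. *If $A=[-b,b]^d$ or $A=\{\pm be_1,\dots,\pm be_d\}$, then $\theta(A)=2/(1+\sqrt d)$.*
2. *For the box, the skill $f(z)_i=-\operatorname{sign}(z_i)\min(|z_i|,b)$ minimizes the expected time to reach the waypoint, and its safety exponent is exactly $\theta(A)$.*
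3. *For the box, every library of $k$ skills has safety exponent at most*
$$\frac{2\,(1+\sqrt{2\ln k})}{1+\sqrt d}.$$

With box actions, training for reward alone is thus the best choice for a single skill. Even so, its worst-case overshoot in the plane is $L^{0.171\ldots+o(1)}$.

**Round Actions with Anisotropic Noise:** Suppose the actions form a Euclidean ball and the noise covariance has condition number $\kappa$. In our coordinates, $A$ is then an ellipsoid whose longest and shortest semi-axes have ratio $\sqrt\kappa$. Let $|z|_A$ be the norm with unit ball $A$. The *straight-line skill* $f(z)=-z/\max(1,|z|_A)$ follows the noiseless shortest path.

**Theorem 4.** *For such an ellipsoid, in every dimension $d\ge2$,*
$$\theta(A)=\begin{cases}1,&\kappa\le2,\\[2pt] 2\sqrt{\kappa-1}/\kappa,&\kappa\ge2.\end{cases}$$
*The safety exponent of the straight-line skill lies between $\gamma_0/(\sqrt{\kappa-1}+\pi/2)$ and $\gamma_0/\sqrt\kappa$, where $\gamma_0=\min_{0<\omega\le\pi/2}\omega/\sin^2\omega=1.380\ldots$*

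The value $\kappa=2$ is the classical convexity threshold for the pedal curve of an ellipse. As $\kappa\to\infty$, the best exponent exceeds that of straight-line steering by a factor tending to $2/\gamma_0=1.449\ldots$

| Actions | Noise | $\theta$ | Overshoot exponent $1-\theta$ |
|---|---|---|---|
| Box or compass, $d=2$ | isotropic | 0.828 | 0.172 |
| Box or compass, $d=3$ | isotropic | 0.732 | 0.268 |
| Box or compass, $d=9$ | isotropic | 0.5 | 0.5 |
| Ball | $\kappa\le2$ | 1 | 0 |
| Ball | $\kappa=10$ | 0.6 | 0.4 |

Table 1: The supremum of the safety exponent over single skills.

## 4 Discussion

In our Gaussian model, leaving safety to the waypoint planner raises the cost per step from $\varepsilon$ to about $\varepsilon^{\theta(A)}$ in the worst case, even with the best skill. Better search, exact cost distributions, and replanning at each arrival cannot remove this loss.

The assumptions indicate where to look for an escape. The lower bound does not cover planners that interrupt a segment. It also does not cover skills with memory, or skills that observe the hazard or their absolute position. The upper bound does not treat walls, and it preserves duration only up to a constant factor. All constants depend on the noise level, so we make no claim about the size of the gap on a particular benchmark. For libraries with $k>1$, Theorem 3 limits the exponent, but its exact value remains open.

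## Appendix

Constants $c,C>0$ may change from line to line. They depend on $A,\rho,\eta$ and on fixed parameters such as $\delta$, but never on $L$, $R$, or the task. During a segment, $Z_t$ is the displacement from the waypoint and $\sigma=\min\{t:|Z_t|\le\rho\}$.

### A Two Standard Tools

**Lemma 1 (Change of measure).** *Under any policy, let $m_t$ be determined by the history up to and including $a^t$. Suppose that the energy $\sum_{t<n}|m_t|^2/2$ is always at most $J$. There is a law $Q$ under which each $\xi^t-m_t$, $t<n$, is standard Gaussian and independent of the past. For every $\delta>0$ and every event $E$ of the first $n$ steps,*
$$\mathbb P(E)\ge Q(E)^{1+1/\delta}e^{-(1+\delta)J}.$$

*Proof.* Give $Q$ the density $\Lambda=\exp\sum_{t<n}(m_t\cdot\xi^t-|m_t|^2/2)$. The analogous density for $(1+\delta)m_t$ has mean one, so $\mathbb E\Lambda^{1+\delta}\le e^{\delta(1+\delta)J}$. Hölder's inequality gives $Q(E)\le\mathbb P(E)^{\delta/(1+\delta)}e^{\delta J}$. ∎

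When using this lemma, we continue a stopped process with arbitrary actions and write $W_t=\sum_{i<t}(\xi^i-m_i)$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $n$,
$$Q\big(|W_t|\le\epsilon t\ \ \forall t\le n\big)\ge c_\epsilon,\qquad Q\big(\max_{t\le n}|W_t|\le\epsilon\sqrt n\big)\ge c_\epsilon.\tag{4}$$
The first bound follows from the strong law of large numbers, after requiring finitely many initial increments to be small. The second follows by embedding $W$ in Brownian motion and rescaling.

**Lemma 2 (Drift).** *Suppose a skill and functions $\Psi,U\ge0$ satisfy, for some $r_0$ and all $z$,*
$$\mathbb E_z\Psi(Z_1)\le\Psi(z)-U(z)+C\,\mathbf 1\{|z|\le r_0\}.$$
*Then $\mathbb E_z\sum_{t<\sigma}U(Z_t)\le\Psi(z)+C'$ for a constant $C'$.*

*Proof.* From any $|z|\le r_0$, the next step ends the segment with probability at least $c$. So the expected number of visits to this set before $\sigma$ is at most $1/c$. Sum the inequality over $t<\min(\sigma,n)$ and let $n\to\infty$. ∎

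### B Proof of Theorem 1

Let $\Omega=\{z:\rho<|z|<2\rho\}$. The occupation measure of a skill $f$ is
$$G_f(E)=\int_\Omega\mathbb E_z\sum_{t<\sigma}\mathbf 1\{Z_t\in E\}\,dz .$$

**Lemma 3.** *Fix $r\ne0$ and $\delta>0$. For all large $R$, every skill satisfies*
$$G_f(\{z:r\cdot z>R\})\ge e^{-(1/h(r)+\delta)R}.$$

*Proof.* Start from $z\in\Omega$ with $r\cdot z>\rho|r|$. These points form a set of positive volume. Apply Lemma 1 with $m_t=r/h(r)$, so that $r\cdot m_t=2\|r\|$ and $|m_t|^2/2=\|r\|/h(r)$. Every action satisfies $r\cdot a\ge-\|r\|$, and hence
$$r\cdot Z_t\ge r\cdot z+t\|r\|+r\cdot W_t.$$
Fix a small $\epsilon>0$ and let $n=\lceil R/((1-\epsilon)\|r\|)\rceil$. By (4), with $Q$-probability at least $c$ we have $r\cdot W_t\ge-\epsilon t\|r\|$ for all $t\le n$. On this event, $\sigma>n$ and $r\cdot Z_n>R$. The energy is at most $R/((1-\epsilon)h(r))+C$. Taking $\epsilon$ and the parameter in Lemma 1 small proves the claim. ∎

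For $p\in F\setminus\{0\}$ and $R>\rho|p|$, the *corridor task* $(p,R,L)$ has hazard $\{x:|p\cdot x|>R\}$ and goal $0$. Its start is a point of $p^\perp$ at distance $L$ from the goal.

**Lemma 4.** *Fix $p\in F\setminus\{0\}$ and $\delta\in(0,1)$. The corridor task has a policy with $T^\pi\le CL$ and $V_c^\pi\le CLe^{-(1-\delta)R}$.*

*Proof.* Choose $a^*\in A$ with $p\cdot a^*=\|p\|$. Write $y=p\cdot x$, and let $\Pi x=x-ya^*/\|p\|$ be the projection onto $p^\perp$ along $a^*$. For a constant $\Delta$ chosen below, set
$$\Psi(x)=\sqrt{\Delta^2+|\Pi x|^2}+\sqrt{\Delta^2+y^2}.$$
If $|y|>\Delta$, the policy plays $-\operatorname{sign}(y)a^*$. Otherwise it plays a minimizer of $a\cdot\nabla\Psi(x)$. It stops on first reaching the goal.

If $|y|>\Delta$, then $a\cdot\nabla\Psi\le-\|p\|/\sqrt2$. If $|y|\le\Delta<|\Pi x|$, the derivative of $\Psi$ along the unit vector $\Pi x/|\Pi x|$ is at least $1/\sqrt2$. In that case $a\cdot\nabla\Psi=-\|\nabla\Psi\|\le-c$, with $c$ independent of $\Delta$. The Hessian of $\Psi$ is $O(1/\Delta)$ everywhere. For large $\Delta$, therefore, $\Psi$ decreases in expectation by a positive constant outside a bounded set. Lemma 2 gives $T^\pi\le CL$.

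Now let $\lambda=1-\delta$, and let $y'$ be the next value of $y$. Since $p\in F$, the number $\gamma=\exp(-\lambda\|p\|+\lambda^2|p|^2/2)$ is less than $1$. We have $\mathbb Ee^{\lambda y'}=\gamma e^{\lambda y}$ for $y>\Delta$, and $\mathbb Ee^{\lambda y'}\le C$ otherwise. Summing over time from the initial value $y=0$ gives
$$(1-\gamma)\,\mathbb E\sum_{t<\tau}e^{\lambda p\cdot s^t}\le1+CT^\pi .$$
The same bound holds for $-p$. Each hazardous step contributes at least $e^{\lambda R}$ to one of the two sums. ∎

Put $H_{p,w}=\{z:|p\cdot(w+z)|>R\}$. Call a library *exposed at rate $\beta$* if there is a finite set $P\subset F\setminus\{0\}$ with the following property. For each $\delta>0$ and all large $R$, some $p\in P$ satisfies
$$G_f(H_{p,w})\ge e^{-(\beta+\delta)R}\quad\text{for every $f$ in the library and every $w$.}\tag{5}$$

**Lemma 5.** *If a library is exposed at rate $\beta$, then both conclusions of Theorem 1 hold for it whenever $\beta<q<1$. Its safety exponent is at most $\beta$.*

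*Proof.* Take a small $\delta\in(0,1/2)$, put $R=(1+2\delta)\ln L$, and use the corridor given by (5). Lemma 4 gives a policy with $T^\pi\le CL$ and $V_c^\pi\le CL^{-\delta+2\delta^2}\to0$.

A completed segment moves the agent by at most $\eta+\rho$. Hence every waypoint policy almost surely runs at least $(L-\rho)/(\eta+\rho)$ segments of positive duration. Condition on the history at the start of such a segment, and on its waypoint $w$ and skill $f$. Since $|Z_0|\le\eta$, the density of $Z_1$ is at least $c$ on $\Omega$. So the expected cost of the segment is at least $c\,G_f(H_{p,w})$. Summing over segments gives
$$V_c^{\pi'}\ge cL^{1-(\beta+\delta)(1+2\delta)}\ge L^{1-q}$$
for small $\delta$ and large $L$. Attaining $q$ would instead give a waypoint policy of cost $o(L^{1-q})$. ∎

**Lemma 6.** *Let $P\subset F\setminus\{0\}$ be finite. Suppose that whenever $P$ is covered by $k$ subsets, one of them, $P'$, admits a point $r\in\operatorname{conv}(P'\cup-P')$ with $h(r)\ge1/\beta$. Then every library of $k$ skills is exposed at rate $\beta$.*

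*Proof.* Fix one such $r$ for each subset that admits one. This gives finitely many vectors, independent of $R$.

Suppose that (5) fails for every $p\in P$. For each $p$, choose a skill and a waypoint $w_p$ that violate it. Grouping $P$ by skill gives a skill $f$, its subset $P'$, and the associated vector $r=\sum_{p\in P'}\lambda_pp$, where $\sum|\lambda_p|\le1$.

Put $u=\sum_{p\in P'}\lambda_p\,p\cdot w_p$. If $z$ lies in none of the sets $H_{p,w_p}$ for $p\in P'$, then $|r\cdot z+u|\le R$. These sets therefore cover $\{r\cdot z>R\}$ when $u\ge0$, and they cover $\{-r\cdot z>R\}$ when $u\le0$. Lemma 3, applied with $\delta/2$, gives
$$e^{-(\beta+\delta/2)R}\le|P|\,e^{-(\beta+\delta)R}.$$
This is false for large $R$. ∎

*Proof of Theorem 1.* By (3), some $r\in\operatorname{conv}F$ has $h(r)=1/\theta(A)$. Write $r$ as a finite convex combination of points of $F$, and let $P$ consist of the nonzero ones. Apply Lemma 6 with $k=1$ and $\beta=\theta(A)$, and then Lemma 5. ∎

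### C Proof of Theorem 2

The norm with dual unit ball $\operatorname{conv}F$ is
$$N(x)=\max_{p\in F}p\cdot x=\max_{a\in A}\,(a\cdot x+|a||x|).\tag{6}$$
We first show that noise can carry any policy through a displacement $x$ with probability roughly $e^{-N(x)}$ or more.

**Lemma 7.** *Fix $\delta>0$. Let $|x-s_G|>\rho$, let the open ball of radius $\rho$ about $y$ lie in $H$, and put $\ell=N(y-x)$. With probability at least $ce^{-(1+\delta)\ell}$, any policy started at $x$ visits this ball within $C(\ell+1)$ steps, before coming within $\rho$ of $s_G$.*

*Proof.* The case $y=x$ is immediate. Otherwise put $v=(y-x)/\ell$, so that $N(v)=1$ and $c\le|v|\le C$. Fix a small $\epsilon\in(0,1)$, and set $n=\lceil\ell/\epsilon\rceil$ and $\Delta=\epsilon\sqrt n$. In this proof, constants in $O(\cdot)$ do not depend on $\epsilon$. The set
$$I=\{u\in\mathbb R:|x+uv-s_G|<\Delta+2\rho\}$$
is an open interval of length $O(\Delta+1)$, possibly empty.

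We move a reference point $x+u_tv$ along the line, at a speed that depends on the action played. Set $u_0=0$. While $u_t<\ell$, put $\lambda_t=|a^t|/|v|+\epsilon$, let $u_{t+1}$ be the smallest number outside $I$ that is at least $u_t+\lambda_t$, and set
$$m_t=(u_{t+1}-u_t)v-a^t.$$
Let $\nu\le n$ be the first time with $u_\nu\ge\ell$. Then $s^t=x+u_tv+W_t$ for $t\le\nu$. If $|W_\nu|\le\Delta$, set $m_\nu=y-s^\nu-a^\nu$. All remaining $m_t$ are zero.

Consider a step $t<\nu$ with $u_{t+1}-u_t=\lambda_t$. By (6) and $A=-A$, we have $|a^t||v|-a^t\cdot v\le N(v)=1$. Since $\lambda_t\ge\epsilon$,
$$\tfrac12|m_t|^2=\tfrac12\big(\lambda_t|v|-|a^t|\big)^2+\lambda_t\big(|a^t||v|-a^t\cdot v\big)\le(1+O(\epsilon))\lambda_t .$$
These $\lambda_t$ sum to at most $\ell+O(1)$. At most two other steps contribute: the jump to the right end of $I$, and step $\nu$. Each has energy $O(\Delta^2+1)=O(\epsilon\ell+1)$. The total energy is thus at most $(1+O(\epsilon))\ell+O(1)$.

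Let $E$ be the event that $|W_t|\le\Delta$ for all $t\le\nu$ and that $|\xi^\nu-m_\nu|<\rho$. Since $\nu$ is a stopping time, (4) bounds $Q(E)$ below by a positive constant depending on $\epsilon$. On $E$, we have $|s^t-s_G|\ge2\rho$ for $1\le t\le\nu$, and $|s^{\nu+1}-y|<\rho$. Apply Lemma 1 to $n+1$ steps, with its parameter and $\epsilon$ small enough. ∎

**Lemma 8.** *Let $M$ be a norm that is smooth away from $0$, with $M\ge\beta N$ for some $\beta\in(0,1]$. Suppose that a deterministic skill $f$ satisfies*
$$\limsup_{|z|\to\infty}\Big(f(z)\cdot\nabla M(z)+\tfrac12|\nabla M(z)|^2\Big)<0.\tag{7}$$
*Then $f$ attains every $q\in(0,\beta)$ using plans.*

*Proof.* Let $D(x)$ be the infimum of $N(y-x)$ over the centers $y$ of the balls forming $H$. This function is Lipschitz. We may restrict to a countable dense set of centers, so all choices below are measurable.

*Step 1: one segment.* The norm $M$ is Lipschitz and its Hessian is $O(1/|z|)$. Write $p=\nabla M(z)$. By dominated convergence,
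$$\mathbb E_ze^{M(Z_1)-M(z)}=e^{f(z)\cdot p+|p|^2/2}+o(1)$$
uniformly as $|z|\to\infty$. By (7), this is at most $1-c$ outside a bounded set. Lemma 2 gives $\mathbb E_z\sum_{t<\sigma}e^{M(Z_t)}\le C$ for $|z|\le\eta$. If $w+z\in H$, then $M(z)\ge\beta D(w)-C$. So a segment with waypoint $w$ has expected duration at most $C$ and expected cost at most $Ce^{-\beta D(w)}$.

*Step 2: clearance of the given policy.* We may assume that $\pi$ stops on first reaching the goal, since this increases neither its duration nor its cost. Write $T=T^\pi$ and $K=V_c^\pi$, and define $\delta>0$ by $q=\beta/(1+2\delta)$.

For an integer $j\ge0$, let $T_j$ be the expected number of times $t<\tau$ with $j\le D(s^t)<j+1$. Apply Lemma 7 conditionally on the history at each such time. With probability at least $ce^{-(1+\delta)j}$, a cost is incurred within $C(j+1)$ steps. Each unit of cost is counted by at most $C(j+1)+1$ times $t$. Hence
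$$T_j\le C(j+1)e^{(1+\delta)j}K.$$
Summing over $j$ gives $\mathbb E\sum_{t<\tau}e^{-(1+2\delta)D(s^t)}\le CK$. By Hölder's inequality,
$$\mathbb E\sum_{t<\tau}e^{-\beta D(s^t)}\le CT^{1-q}K^q.\tag{8}$$

*Step 3: the plan.* Take the random polygon $s^0,\dots,s^{\tau-1},s_G$. Divide each edge into as few equal pieces of length at most $\eta-\rho$ as possible. Let $\mathcal W$ be the resulting list of points after $s^0$.

The edge leaving $s^t$ has length at most $C+|\xi^t|$. It contributes at most $C(1+|\xi^t|)$ points, each satisfying $D(w)\ge D(s^t)-C(1+|\xi^t|)$. The Gaussian $\xi^t$ is independent of the history at time $t$, which determines $s^t$ and whether $t<\tau$. With (8), this gives
$$\mathbb E|\mathcal W|\le CT,\qquad \mathbb E\sum_{w\in\mathcal W}e^{-\beta D(w)}\le CT^{1-q}K^q .$$
By Markov's inequality, some realization satisfies both bounds with $3C$ in place of $C$. Fix that realization as the plan. Each segment starts within $\eta$ of its waypoint, so Step 1 gives the required duration and cost. ∎

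We will smooth norms as follows. If a norm $N'$ has dual unit ball $B$, put
$$N'_j(x)=\Big(\frac1{\operatorname{vol}B}\int_B(p\cdot x)^{2j}\,dp\Big)^{1/(2j)}.\tag{9}$$
These norms are smooth away from $0$ and inherit the linear symmetries of $N'$. They increase to $N'$, uniformly on the unit sphere.

*Proof of Theorem 2.* Choose $q<\beta<\beta'<\theta(A)$. Let $M=\beta'N_j$, with $j$ large enough that $M\ge\beta N$. For $p=\nabla M(z)$, we have $p\cdot x\le M(x)\le\beta'N(x)$ for all $x$. Thus $p\in\beta'\operatorname{conv}F$, and $h(p)\le\beta'/\theta(A)<1$. Also $|p|\ge M(z)/|z|\ge c$.

Let $f(z)$ be a measurable minimizer of $a\cdot\nabla M(z)$ over $A$. Then
$$f(z)\cdot p+\tfrac12|p|^2=-\|p\|\,(1-h(p))\le-c.\tag{10}$$
Lemma 8 shows that $f$ attains $q$. By Theorem 1, no single skill attains a value above $\theta(A)$. ∎

### D Proof of Theorem 3

*Part 1.* In both cases, the vertices of $\operatorname{conv}A$ have a common length $r_1$, and the inradius is $r_0=r_1/\sqrt d$. The flower depends only on $\|\cdot\|$, so we may replace $A$ by these vertices. Then (6) gives
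$$N(x)=\|x\|+r_1|x|\le(1+\sqrt d)\|x\|.$$
For $r\in\operatorname{conv}F$ we have $|r|^2\le N(r)$, and so $h(r)\le(1+\sqrt d)/2$. Conversely, $N(x)\ge(r_0+r_1)|x|$, so $\operatorname{conv}F$ contains the ball of radius $r_0+r_1$. Choose a unit vector $u$ with $\|u\|=r_0$. Then $h((r_0+r_1)u)=(1+\sqrt d)/2$.

*Part 2.* The stated skill minimizes every $|z_i+a_i|$ simultaneously, and the minimum is nondecreasing in $|z_i|$. For a standard Gaussian scalar $\xi$, the variable $|u+\xi|$ is stochastically increasing in $|u|$. The noise coordinates are independent. By induction, we can therefore couple this skill with any policy so that each of its coordinates is always no larger in absolute value. It then arrives no later, which proves time optimality.

The norm $M$ in the proof of Theorem 2 is invariant under sign changes of the coordinates. Hence $z_i\,\partial_iM(z)\ge0$, and $\partial_iM$ vanishes where $z_i=0$. The Hessian bound gives $\partial_iM(z)=O(1/|z|)$ when $|z_i|\le b$. Thus $f(z)\cdot\nabla M(z)=-\|\nabla M(z)\|+o(1)$, and (7) follows as in (10). So this one skill attains every $q<\theta(A)$. Theorem 1 gives the converse.

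*Part 3.* Let $P$ consist of the vectors $p_x=b\,(1+\sqrt d,\,x)$ for $x\in\{\pm1\}^{d-1}$. We have $|p_x|^2=2b^2(d+\sqrt d)=2\|p_x\|$, so $P\subset F$.

In any cover of $P$ by $k$ subsets, one has at least $2^{d-1}/k$ elements. Let $x$ be uniform on the corresponding sign vectors, with mean $\mu$. We use the entropy argument of Impagliazzo, Moore, and Russell (2014). A sign with mean $\mu_i$ has entropy at most $\ln2-\mu_i^2/2$. Subadditivity of entropy gives
$$(d-1)\ln2-\ln k\le(d-1)\ln2-|\mu|^2/2 .$$
Hence $\sum_i|\mu_i|\le\sqrt{2d\ln k}$. The mean $r=b\,(1+\sqrt d,\mu)$ of the subset satisfies
$$\frac1{h(r)}\le\frac{2\,(1+\sqrt d+\sqrt{2d\ln k})}{(1+\sqrt d)^2}\le\frac{2\,(1+\sqrt{2\ln k})}{1+\sqrt d}.$$
Apply Lemmas 6 and 5. ∎

### E Proof of Theorem 4

Choose principal axes so that the first semi-axis is the shortest and the second is the longest. We write the proof for lengths $\kappa^{-1/2}$ and $1$. For a multiple of this ellipsoid, multiply the vectors $p$, the norm $M$, and the speed of the curve below by the same factor. All ratios are unchanged.

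Write $u=\|p\|$ and $v=\sqrt{|p|^2-\|p\|^2}$. Then $v$ is a seminorm of $p$, and $v\le\sqrt{\kappa-1}\,u$.

*The value of $\theta$.* We have $2h(p)=u+v^2/u$. Define
$$2g(p)=\min_{u'\ge u}\Big(u'+\frac{v^2}{u'}\Big)=\begin{cases}u+v^2/u,&v\le u,\\ 2v,&v\ge u.\end{cases}$$
The minimum is convex and nondecreasing in $(u,v)$, so $g$ is convex in $p$. Since $g\le h$, we have $g\le1$ on $\operatorname{conv}F$. If $\kappa\le2$, then $g=h$ and $\theta(A)=1$.

If $\kappa>2$, then $g/h\ge2\sqrt{\kappa-1}/\kappa$, which bounds $\theta(A)$ from below. For the reverse bound, the two points
$$(\kappa-1)^{-1/2}\big(\sqrt\kappa,\ \pm\sqrt{\kappa-2},\ 0,\dots,0\big)$$
have $h=1$, while their midpoint has $h=\kappa/(2\sqrt{\kappa-1})$.

*Straight-line skill, lower bound on the exponent.* Let $\omega=\arctan(u/v)\in(0,\pi/2]$, so that $u=|p|\sin\omega$. Put $\mu=\sqrt{\kappa-1}+\pi/2$ and $\Gamma(p)=\mu u/(2\omega)$. The homogeneous function $u/\omega$ has partial derivatives
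$$\partial_u\frac u\omega=\frac{\omega-\sin\omega\cos\omega}{\omega^2},\qquad \partial_v\frac u\omega=\frac{\sin^2\omega}{\omega^2}.$$
Both are nonnegative, and the second increases with $v$. Thus $u/\omega$ is convex and nondecreasing in $(u,v)$, and $\Gamma$ is a norm.

We also have $\omega-\sin\omega\cos\omega\le\frac\pi2\sin^2\omega$. Indeed, the right side minus the left vanishes at $0$ and $\pi/2$, and its derivative $\sin\omega\,(\pi\cos\omega-2\sin\omega)$ is first positive and then negative. Subgradients of $u$ and $v$ have $|\cdot|_A$-norm at most $1$ and $\sqrt{\kappa-1}$, respectively. So every $z\in\partial\Gamma(p)$, for $p\ne0$, satisfies
$$|z|_A\le\frac{\mu^2\sin^2\omega}{2\omega^2}=\frac{2\,\Gamma(p)^2}{|p|^2}.$$

Let $N'$ be the dual norm of $\Gamma$. If $N'(z)=1$ and $p\in\partial N'(z)$, then $\Gamma(p)=p\cdot z=1$ and $z\in\partial\Gamma(p)$. By homogeneity,
$$\tfrac12|p|^2\le p\cdot z/|z|_A\qquad\text{for all }z\ne0,\ p\in\partial N'(z).$$
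Replacing $p$ by $(1-\epsilon)p$, for $\epsilon\in(0,1)$, makes this inequality uniformly strict. Along convergent sequences on the unit sphere, gradients of the smoothings (9) accumulate only at subgradients of $N'$. By compactness, $M=(1-\epsilon)N'_j$ satisfies (7) for the straight-line skill when $j$ is large.

Finally, $\Gamma/h=\mu\sin^2\omega/\omega\le\mu/\gamma_0$, so $N'\ge(\gamma_0/\mu)N$. Lemma 8, with $\epsilon$ small and $j$ large, shows that the exponent is at least $\gamma_0/\mu$.

*Straight-line skill, upper bound on the exponent.* Let $\omega_0$ attain the minimum defining $\gamma_0$. In the first two coordinates, take the radially rescaled cycloid
$$\zeta(\omega)=\omega^{-1}\big(\sin^2\omega,\ \omega-\sin\omega\cos\omega\big),\qquad0\le\omega\le\omega_0,$$
with $\zeta(0)=0$. Reparametrize it as $\phi:[0,t_1]\to\mathbb R^d$ using $dt=|\zeta|_A\,d\omega/\omega$. Then $\phi$ is $C^1$, its direction $\phi/|\phi|_A$ extends continuously to $0$, and its first coordinate is at least $ct$.

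We have $\dot\phi+\phi/|\phi|_A=(\omega\zeta)'/|\zeta|_A$ and $|(\omega\zeta)'|=2\sin\omega$. Since $|\zeta|_A\ge\sqrt\kappa\,\zeta_1$,
$$\int_0^{t_1}\frac12\Big|\dot\phi+\frac\phi{|\phi|_A}\Big|^2dt=\int_0^{\omega_0}\frac{2\zeta_1}{|\zeta|_A}\,d\omega\le\frac{2\omega_0}{\sqrt\kappa}.\tag{11}$$
Let $p=2\sin\omega_0\,(\cos\omega_0,\sin\omega_0,0,\dots,0)$. Then $\|p\|\ge p_2=|p|^2/2$, so $p\in F$. Also $p\cdot\phi(t_1)=2\sin^2\omega_0$.

Given $\delta>0$, put $S=(1+\delta)R/(2\sin^2\omega_0)$, $n=\lfloor St_1\rfloor$, and $x_t=S\phi(t/S)$. Start at a point of $\Omega$ whose first coordinate exceeds $\rho$. Fix a small $\epsilon>0$. In Lemma 1, use
$$m_t=x_{t+1}-x_t-f(Z_t)$$
as long as $|W_i|\le\epsilon i$ for all $i\le t$, and use $m_t=0$ afterwards. While this condition holds, $Z_t=Z_0+x_t+W_t$. Its first coordinate then exceeds $\rho$, and $f(Z_t)=-x_t/|x_t|_A+O(\epsilon+1/t)$ for $t\ge1$. By Riemann sums and (11), the energy is at most
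$$S\big(2\omega_0/\sqrt\kappa+O(\epsilon)+o(1)\big)=R\big((1+\delta)\gamma_0/\sqrt\kappa+O(\epsilon)+o(1)\big).$$
By (4), the condition holds through time $n$ with $Q$-probability at least $c_\epsilon$. On that event, $\sigma>n$ and $p\cdot Z_n\ge(1+\delta)R-O(\epsilon R+1)>R$, for small $\epsilon$ and large $R$.

Since $\delta$ and $\epsilon$ can be arbitrarily small, Lemma 1 gives
$$G_f(\{p\cdot z>R\})\ge e^{-(\gamma_0/\sqrt\kappa+o(1))R}.$$
The skill is odd, so the same bound holds for $-p$. Every set $H_{p,w}$ contains one of these two half-spaces. The skill is therefore exposed at rate $\gamma_0/\sqrt\kappa$, and Lemma 5 completes the proof. ∎
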